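\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{enumitem, hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\nu_{\mathfrak{g}}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\dtv}{d_{\mathrm{tv}}}
\newcommand{\divm}{\mathrm{div}_\mu}

\title{The mixing time of geodesic slice sampling\\ under non-negative Ricci curvature}
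\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a geodesically log-concave distribution on a $d$-dimensional Riemannian manifold with non-negative Ricci curvature. Suppose that its support has diameter at most $D$, and that its density is within a factor $e^{d}$ of the maximum on a ball of radius $r$. We prove that the worst case mixing time of geodesic slice sampling from a warm start is $(D/r)^{\Theta(\sqrt d)}$. The upper bound needs no other curvature assumption and no smoothness of the target. The lower bound applies to every reversible sampler that moves along a uniformly chosen geodesic, so the polynomial mixing time of hit-and-run does not extend to this setting. The main tool is a new estimate for the distance from a typical point of a convex set to its boundary.
\end{abstract}

\section{Introduction}
A Markov chain Monte Carlo method is useful in high dimension only if the number of steps needed to approach the target grows moderately with the dimension. The model result concerns the hit-and-run algorithm. On a convex body in $\R^d$ that has diameter $D$ and contains a ball of radius $r$, it mixes from a warm start in $O(d^2D^2/r^2)$ steps, and polynomial bounds hold for general log-concave targets \cite{Lov99,LV06,LV07}.

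Geodesic slice sampling \cite{DGHR} carries this method over to Riemannian manifolds. It draws a level and a geodesic through the current point, and then applies the stepping-out and shrinkage procedures of Neal \cite{Nea03} along the geodesic. Hasenpflug \cite{Has25} proves that it is uniformly ergodic for bounded densities with compact support. Curvature enters her rate only through a lower bound on the Ricci curvature. For the uniform distribution on a convex set $\W$ with $\Ric\geq0$, and for suitable hyperparameters, the rate is
\begin{equation}\label{Eq: known rate}
1-\frac{\vol(\W)}{4\,\omega_{d-1}D^d},
\end{equation}
where $\vol$ is the Riemannian measure and $\omega_{d-1}$ is the volume of $\mathbb S^{d-1}$. In terms of $r$ and $D$ this amounts to roughly $(D/r)^d$ steps, even in $\R^d$. One would like to know whether a Ricci bound already gives a polynomial mixing time. There is reason to expect so, since reflected Brownian motion on such a set relaxes in time $O(D^2)$ in every dimension.

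In this paper we show that the answer is neither polynomial nor exponential in $d$. For geodesically log-concave targets under $\Ric\geq0$, the worst case mixing time from a warm start lies between
\[
\Big(\frac{D}{Cr}\Big)^{\sqrt{d/2}}\qquad\text{and}\qquad\Big(\frac{CD}{r}\Big)^{2+5\sqrt d},
\]
where $C$ is a universal constant. We also show that some restriction on the start is necessary: from the worst starting point there is no bound in terms of $d$ and $D/r$ at all.

The quantity behind both bounds is the depth $\delta$ of a point, that is, its distance to the boundary of the region under the graph of the density. The mixing time is at most polynomial in $d$ and in the ratio of $D$ to the typical depth. In $\R^d$ the typical depth is at least of order $r/d$, because $\delta$ is concave. Under a Ricci bound $\delta$ is merely superharmonic. We use this weaker property to prove a Hardy inequality for the normal component of a vector field. It shows that the mean of $\log\delta$ can change along the heat flow only if Fisher information is dissipated. Entropy of order $d\log(D/r)$ is available, spread over about $\log(D/r)$ time scales, and the Cauchy--Schwarz inequality gives the exponent $\sqrt d$.

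We compare this with earlier work. Mangoubi and Smith \cite{MS18} analyse a geodesic walk under positive, bounded sectional curvature. The closest result is that of Goyal and Shetty \cite{GS19}. They prove a polynomial warm start bound for a geodesic walk targeting the uniform distribution on a convex set, assuming non-negative sectional curvature and a bounded curvature tensor. Jiang \cite{Jia26} needs no sign condition, but assumes an isoperimetric inequality, a smooth log-density, and bounds on the curvature tensor and its derivative. Eberle and L\"orler \cite{EL24} use only a lower Ricci bound on convex domains, for continuous time dynamics with exact reflection.

Several ingredients of our proofs have predecessors. Testing a chain against a solution of the divergence equation is the method of Kook and Vempala \cite{KV26} for Euclidean hit-and-run, and is related to \cite{EL24}. Scalar Hardy inequalities for a superharmonic distance function are proved in \cite{BFT04}. Colding and Naber \cite{CN12} control the change of geometry along a geodesic by an integrated Hessian bound and the Cauchy--Schwarz inequality, which inspired our heat flow argument. The manifolds in our lower bounds are variants of the warped products of Nabonnand \cite{Nab80} and Wei \cite{Wei88}, see also \cite{PW22}.

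Section \ref{S: notation} fixes the notation. Section \ref{S: main} contains the upper and lower bounds with their proofs and a discussion. Auxiliary results on the heat flow and on the stepping-out and shrinkage procedures are proved in the appendix.

\section{Notation and manifold setting}\label{S: notation}
\paragraph{Basic notation.}
The letter $C$ denotes a universal constant whose value may change from line to line. We write $\dtv$ for the total variation distance and $\mathcal W_2$ for the quadratic Wasserstein distance. A probability measure $\pi_0$ is called $H$-warm for $\pi$ if $\pi_0\leq H\pi$. Given a probability measure $\mu$, we write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\Ent(u):=\int u\log u\dd\mu$ for a probability density $u$. Tensors carry the Hilbert--Schmidt norm $|\cdot|$.

\paragraph{Manifold setting.}
Throughout, $(\M,\mathfrak g)$ is a complete, connected Riemannian manifold of dimension $d\geq2$, with Riemannian measure $\vol$ and open metric balls $B_s(x)$. We use the following standard notions, see \cite{ONe83,Sak96}.
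\begin{enumerate}
\item \textbf{Geodesics:} For $(x,v)$ in the unit tangent bundle $U\M$, let $\gamma_{(x,v)}$ be the geodesic that starts at $x$ with velocity $v$. The geodesic flow preserves the Liouville measure, under which $x$ is distributed according to $\vol$ and $v$ is uniform on the unit sphere $U_x\M$.
\item \textbf{Convexity:} An open set is \emph{convex} if it contains every minimizing geodesic segment whose endpoints it contains. It is \emph{totally convex} if the same holds for all geodesic segments. A function on a convex set is convex if it is convex along these minimizing segments.
\item \textbf{Volume comparison:} If $\W$ is convex with diameter at most $D$, if $\Ric\geq0$ on $\W$ and if $B_s(x)\subseteq\W$ with $s\leq D$, then the Bishop--Gromov comparison along the minimizing geodesics from $x$ gives
\begin{equation}\label{Eq: Bishop-Gromov}
\vol(B_s(x))\geq(s/D)^d\,\vol(\W).
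\end{equation}
\item \textbf{Warped products:} Consider a metric $\mathfrak g_B+h^2\mathfrak g_F$ on $B\times F$, where $h>0$ is a function on $B$. It is complete if both factors are. Let $\xi$ and $\zeta$ be the velocities of the projections of a geodesic to $B$ and $F$, with norms and covariant derivatives taken in $\mathfrak g_B$ and $\mathfrak g_F$. Then
\begin{equation}\label{Eq: warped geodesics}
\frac{\mathrm D\xi}{\mathrm d\theta}=|\zeta|^2h\nabla h,\qquad\frac{\mathrm D(h^2\zeta)}{\mathrm d\theta}=0.
\end{equation}
In particular, the projection to $F$ is a monotonically reparametrised geodesic.
\end{enumerate}

\section{Main result}\label{S: main}
We consider target distributions $\pi(\mathrm dx)\propto p(x)\,\vol(\mathrm dx)$ of the following kind.
\begin{assumption}\label{A: target}
Let $0<r\leq D$. The set $\W:=\{p>0\}$ is open and convex, has diameter at most $D$, and $\Ric\geq0$ on $\W$. On $\W$ we have $p=e^{-V}$ for a continuous convex function $V$ with $\inf V=0$. There is a ball $B_r(x_0)\subseteq\W$ on which $V\leq d$.
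\end{assumption}
The geodesic slice sampler has hyperparameters $w\in(0,\infty)$ and $m\in\mathbb N$. As in \cite{Has25}, we also allow $m=\infty$ if the sets $\gamma_{(x,v)}^{-1}(\W)$ have uniformly bounded diameter. A transition from $x\in\W$ consists of three steps.
\begin{enumerate}
\item Draw independently and uniformly a level $t\in(0,p(x))$, a direction $v\in U_x\M$ and an offset $\upsilon\in(0,w)$. Set $\mathsf S:=\{\theta\in\R\mid p(\gamma_{(x,v)}(\theta))>t\}$.
\item \emph{Stepping-out.} Move each endpoint of $(-\upsilon,w-\upsilon)$ outwards in steps of length $w$ until it lies outside $\mathsf S$. If $m<\infty$, make at most $J-1$ steps to the left and $m-J$ to the right, where $J$ is uniform on $\{1,\dots,m\}$.
\item \emph{Shrinkage.} Close the resulting interval to a circle and propose uniform points from it. Whenever a proposal lies outside $\mathsf S$, cut there and continue with the piece that contains $0$. For the first proposal $\theta\in\mathsf S$, return $\gamma_{(x,v)}(\theta)$.
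\end{enumerate}
We denote the transition kernel by $K$. It is reversible with respect to $\pi$ by \cite{DGHR} and \cite[Appendix A]{Has25}.

Writing the level as $t=e^{-dy/r}$, the pair $(x,y)$ lies in the epigraph
\[
\Omega:=\{(x,y)\in\W\times\R\mid y>rV(x)/d\},
\]
which is an open convex subset of the Riemannian product $\N:=\M\times\R$. If $x\sim\pi$, then $(x,y)$ has the distribution $\mu$ on $\Omega$ whose density is proportional to $e^{-dy/r}$. Define the \emph{depth} and its geometric mean by
\[
\delta(z):=\mathrm{dist}(z,\N\setminus\Omega),\qquad\delta_*:=\exp\int\log\delta\dd\mu .
\]

\begin{theorem}\label{Thm: upper}
Let Assumption \ref{A: target} hold. Then
\begin{equation}\label{Eq: mean depth}
\delta_*\geq r\Big(\frac{r}{CD}\Big)^{\frac52\sqrt d}
\end{equation}
and
\begin{equation}\label{Eq: depth tail}
\mu(\delta\leq s\delta_*)\leq4s^{2/3},\qquad s>0.
\end{equation}
For all hyperparameters, all $H$-warm $\pi_0$ and all $n\in\mathbb N$ we have
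\begin{equation}\label{Eq: tv bound}
\dtv(\pi_0K^n,\pi)\leq C\sqrt H\left(\frac{d\,D^2}{n\min\{w,\delta_*\}^2}\right)^{1/10}.
\end{equation}
In particular, if $w\geq r$, then $\dtv(\pi_0K^n,\pi)\leq\varepsilon$ as soon as
\[
n\geq\Big(\frac{CD}{r}\Big)^{2+5\sqrt d}\Big(\frac{H}{\varepsilon^2}\Big)^5 .
\]
\end{theorem}

\begin{proof}
By scaling we may assume $r=1$. Let $(P_t)_{t\geq0}$ be the Neumann heat semigroup of $(\Omega,\mu)$ and $L=\divm\nabla$ its generator, see Appendix \ref{S: heat}.

We begin with some volume estimates. By \eqref{Eq: Bishop-Gromov} we have $(eD)^{-d}\vol(\W)\leq\int p\dd\vol\leq\vol(\W)$. Moreover, $\Omega$ contains $B_1(x_0)\times(1,\infty)$, so that $\delta\geq1/2$ on $B_{1/2}(x_0)\times(3/2,\infty)$. With $A:=d\log(9D)$ it follows that
\begin{equation}\label{Eq: volumes}
\mu(\delta\geq1/2)\geq e^{-3d/2}(2D)^{-d}\geq e^{-A},\qquad\mu(y>s)\leq(eD)^de^{-ds}.
\end{equation}
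Let $u\leq e^A$ be a probability density. Then $(u\mu)(y>s)\leq(25D^2)^de^{-ds}$, so $y$ has second moment at most $CD^2$ under both $u\mu$ and $\mu$. Hence $\mathcal W_2(u\mu,\mu)\leq CD$, and \eqref{Eq: RCD} yields
\begin{equation}\label{Eq: entropy decay}
\Ent(P_tu)\leq CD^2/t,\qquad t>0.
\end{equation}
Since $\delta\leq y$, we also see that $(\log\delta)_+$ is integrable and $\delta_*\leq CD$.

\medskip\noindent\emph{Step 1: The mean depth.}
Set $\Lambda:=8A$ and let $u_0$ be the probability density proportional to $\exp(\Lambda\min\{\delta,1/2\})$. By \eqref{Eq: volumes},
\begin{equation}\label{Eq: initial density}
|\nabla\log u_0|\leq\Lambda,\qquad u_0\leq e^A,\qquad u_0\leq e^{-A}\leq\tfrac1{81}\quad\text{on }\{\delta\leq1/4\}.
\end{equation}
Put $u_t:=P_tu_0$ and $G(t):=2\int u_t|\nabla^2\log u_t|^2\dd\mu$. For $\eta>0$ consider the bounded Lipschitz function
\[
F:=\int_{\max\{\delta,\eta\}}^\infty\frac{e^{-\Lambda s/2}}{s}\dd s,
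\]
which is a truncated version of $\log(1/\delta)$. By Lemma \ref{L: Bochner} we have $|\nabla\log u_t|\leq\Lambda$, so the weight $\omega:=u_te^{-\Lambda\delta}$ satisfies $\langle\nabla\omega,\nabla\delta\rangle\leq0$. The Cauchy--Schwarz inequality and the Hardy inequality of Lemma \ref{L: Hardy}, applied to $\nabla\log u_t$, give
\begin{equation}\label{Eq: speed}
\begin{aligned}
\left|\frac{\mathrm d}{\mathrm dt}\int Fu_t\dd\mu\right|
&=\left|\int\langle\nabla F,\nabla\log u_t\rangle u_t\dd\mu\right|\\
&\leq\left(\int\omega\,\frac{\langle\nabla\log u_t,\nabla\delta\rangle^2}{\delta^2}\dd\mu\right)^{1/2}\leq\sqrt{2G(t)}.
\end{aligned}
\end{equation}
We integrate this in time. Let $t_0:=d/\Lambda^2$ and $t_1:=D^2/d$. By \eqref{Eq: dissipation},
\[
\int_0^\infty(t_0+t)G(t)\dd t\leq t_0\Lambda^2+\Ent(u_0)\leq d\log(CD).
\]
Also $1+t_1/t_0=1+64D^2\log^2(9D)\leq(CD)^3$. Therefore
\[
\int_0^{t_1}\sqrt{2G}\dd t\leq\left(2d\log(CD)\int_0^{t_1}\frac{\mathrm dt}{t_0+t}\right)^{1/2}\leq\sqrt{6d}\,\log(CD).
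\]
For $s>0$ we obtain from \eqref{Eq: dissipation} and \eqref{Eq: entropy decay} that
\[
\left(\int_s^{2s}\sqrt G\dd t\right)^2\leq s\int_s^\infty G\dd t\leq2\,\Ent(u_{s/2})\leq\frac{CD^2}{s}.
\]
Summing over $s=2^jt_1$, $j\geq0$, gives $\int_{t_1}^\infty\sqrt{2G}\dd t\leq C\sqrt d$. As $u_t\to1$ in $L^1(\mu)$, we conclude from \eqref{Eq: speed} that
\[
\int F\dd\mu\leq\int Fu_0\dd\mu+\sqrt{6d}\,\log(CD).
\]
On $\{\delta>1/4\}$ we have $F\leq1$, so that $\int Fu_0\dd\mu\leq1+\frac1{81}\int F\dd\mu$ by \eqref{Eq: initial density}. We absorb the last term into the left hand side and let $\eta\to0$. The exponential integral satisfies $\int_b^\infty s^{-1}e^{-s}\dd s\geq-\log(2b)$ for all $b>0$. Hence
\[
\int\log\frac1\delta\dd\mu\leq\log\Lambda+\frac{81}{80}\Big(1+\sqrt{6d}\,\log(CD)\Big).
\]
Since $\frac{81}{80}\sqrt6<\frac52$ and $\Lambda=8d\log(9D)$, this implies \eqref{Eq: mean depth} after enlarging $C$.

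\medskip\noindent\emph{Step 2: Concentration of the depth.}
Let $\varphi:\R\to\R$ be a Lipschitz function whose derivative has compact support, and now set $F:=\varphi(\log\delta)$. The function $g:=\int_0^TP_tF\dd t$ lies in the domain of $L$ and satisfies $-Lg=F-P_TF$. By Lemmas \ref{L: Hardy} and \ref{L: Bochner},
\[
\int F(F-P_TF)\dd\mu=\int\varphi'(\log\delta)\frac{\langle\nabla g,\nabla\delta\rangle}{\delta}\dd\mu\leq2\|\varphi'(\log\delta)\|\,\|F-P_TF\|.
\]
As $\Omega$ is connected, $P_TF\to\int F\dd\mu$ for $T\to\infty$. Thus the law of $\log\delta$ satisfies the Poincar\'e inequality
\begin{equation}\label{Eq: Poincare}
\mathrm{Var}_\mu\big(\varphi(\log\delta)\big)\leq4\int\varphi'(\log\delta)^2\dd\mu.
\end{equation}
We deduce exponential moments as in \cite{AS94}. Let $Y$ be the truncation of $\log(1/\delta)$ to $[-j,j]$. For $\lambda\in(0,1)$, inequality \eqref{Eq: Poincare} gives $\E e^{\lambda Y}\leq(1-\lambda^2)^{-1}(\E e^{\lambda Y/2})^2$. By iteration and Bernoulli's inequality,
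\[
\E e^{\lambda Y}\leq e^{\lambda\E Y}\prod_{i\geq0}(1-4^{-i}\lambda^2)^{-2^i}\leq(1-\lambda^2)^{-2}e^{\lambda\E Y}.
\]
Take $\lambda=2/3$ and let $j\to\infty$. Then $\int\delta^{-2/3}\dd\mu\leq4\delta_*^{-2/3}$, and \eqref{Eq: depth tail} follows from Markov's inequality.

\medskip\noindent\emph{Step 3: Convergence of the chain.}
Fix a Borel set $\mathsf A\subseteq\W$ and put $f_j:=K^j(\mathbf 1_{\mathsf A}-\pi(\mathsf A))$. We regard functions on $\W$ as functions on $\Omega$ that do not depend on $y$. The norms $\|f_j\|\leq1$ are non-increasing, so there is a $j<n$ with $\|f_j\|^2-\|f_{j+1}\|^2\leq1/n$. Set $\psi:=f_{j+1}$. Then $|\psi|\leq1$, $\int\psi\dd\mu=0$ and
\begin{equation}\label{Eq: reduction}
|\pi_0K^n(\mathsf A)-\pi(\mathsf A)|\leq\sqrt H\,\|f_n\|\leq\sqrt H\,\|\psi\|.
\end{equation}
For $T,\eta>0$ define
\[
g:=\int_0^TP_t\psi\dd t,\qquad\chi:=\min\{(2\delta/\eta-1)_+,1\},\qquad Z:=\chi\nabla g.
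\]
We have $-Lg=\psi-P_T\psi$. The spectral theorem and Lemma \ref{L: Bochner} give $\|\nabla g\|\leq\sqrt T\|\psi\|$ and $\|\nabla^2g\|\leq\|Lg\|\leq\|\psi\|$. We split
\begin{equation}\label{Eq: splitting}
\|\psi\|^2=\int\psi P_T\psi\dd\mu+\int\psi\,(\divm Z-Lg)\dd\mu-\int\psi\,\divm Z\dd\mu
\end{equation}
and bound the three terms in turn.

The density $1+\psi$ takes values in $[0,2]$, where $s\log s-s+1\geq(s-1)^2/4$. So \eqref{Eq: entropy decay} shows that $\|P_T\psi\|\leq CD/\sqrt T$. Next,
\[
|\divm Z-Lg|\leq\mathbf 1_{\{\delta\leq\eta\}}\left(|Lg|+2\,\frac{|\langle\nabla g,\nabla\delta\rangle|}{\delta}\right),
\]
and the bracket has norm at most $5\|\psi\|$ by Lemma \ref{L: Hardy}. Finally, we have $\|Z\|\leq\sqrt T\|\psi\|$ and $\|\nabla Z\|\leq(1+2\sqrt T/\eta)\|\psi\|$, and we apply Lemma \ref{L: kernel} with $f=f_j$ to the third term. Dividing \eqref{Eq: splitting} by $\|\psi\|$, we arrive at
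\[
\|\psi\|\leq\frac{CD}{\sqrt T}+5\mu(\delta\leq\eta)^{1/2}+C\sqrt{\frac dn}\left(1+\frac{\sqrt T}{\min\{w,\eta\}}\right).
\]
For $\beta\in(0,1)$ choose $T=D^2/\beta^2$ and $\eta=\beta^3\delta_*$. By \eqref{Eq: depth tail} and $\delta_*\leq CD$,
\[
\|\psi\|\leq C\beta+\frac{C}{\beta^4}\left(\frac{d\,D^2}{n\min\{w,\delta_*\}^2}\right)^{1/2}.
\]
Take $\beta^{10}$ equal to the expression in brackets. If that expression is at least one, then \eqref{Eq: tv bound} is trivial, and otherwise it follows from \eqref{Eq: reduction}. The last claim follows from \eqref{Eq: mean depth} and \eqref{Eq: tv bound}, because $d\leq C^{\sqrt d}$.
\end{proof}

We now show that the exponent $\sqrt d$ and the polynomial dependence on $H$ are both necessary. Call a $\pi$-reversible kernel on $\W$ a \emph{geodesic sampler} if its move from $x$ has the form $\gamma_{(x,v)}(\Theta)$, where $v$ is uniform on $U_x\M$ and the random time $\Theta$ may depend on $(x,v)$ in any way. This covers geodesic slice sampling with arbitrary hyperparameters, as well as the geodesic walks of \cite{GS19,Jia26}.

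\begin{theorem}\label{Thm: lower}
There is a universal constant $C$ such that the following holds. In both parts $\W$ is totally convex, and $\pi$ is uniform on $\W$ and satisfies Assumption \ref{A: target}.
\begin{enumerate}[label=(\roman*)]
\item For all $d\geq7$ and $R\geq C$ there are a $d$-dimensional manifold $\M$ with everywhere positive Ricci curvature, a set $\W$ with $D/r=4R$ and a $3$-warm $\pi_0$ such that every geodesic sampler $K$ satisfies
\[
\dtv(\pi_0K^n,\pi)\geq1/4\qquad\text{for all }n\leq(R/C)^{\sqrt{d/2}}.
\]
\item For all $H\geq C$ there are a $19$-dimensional manifold $\M$, a set $\W$ with $D/r=624$ and an $H$-warm $\pi_0$ such that every geodesic sampler $K$ satisfies
\[
\dtv(\pi_0K^n,\pi)\geq1/4\qquad\text{for all }n\leq H^{1/7}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The manifolds.}
Let $f(\rho):=\rho(1+\rho^2)^{-1/4}$, and equip $\R^j$ with the smooth complete metric $\mathfrak g_j:=\mathrm d\rho^2+f(\rho)^2\mathfrak g_{\mathbb S^{j-1}}$. We have
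\[
\frac{\rho f'}{f}=\frac{2+\rho^2}{2(1+\rho^2)},\qquad-\frac{f''}{f}=\frac{6+\rho^2}{4(1+\rho^2)^2},\qquad\frac{1-f'^2}{f^2}\geq\frac1{2(1+\rho^2)},
\]
where the last bound follows from $f'^2\leq(1+\rho^2)^{-1/2}$. The first identity implies $\nabla^2\rho^2\geq\mathfrak g_j$. Put $k:=d-3$ and
\[
\M:=\R^{k+1}\times\R^2,\qquad\mathfrak g:=\mathfrak g_{k+1}+h(\rho)^2\mathfrak g_2,\qquad h(\rho):=h_0(1+\rho^2)^{q/2},
\]
with parameters $h_0>0$ and $q\in\R$. From now on $\rho$ is the radial coordinate of the base $\R^{k+1}$, and $\sigma$ is that of the fibre $\R^2$. The Gauss curvature $\kappa$ of $\mathfrak g_2$ is positive, and $\kappa\geq7/16$ on $\{\sigma<1\}$. By \cite[Chapter 7]{ONe83} the eigenvalues of the Ricci tensor in the radial, spherical and fibre directions are
\begin{gather*}
\Ric_1=-k\frac{f''}{f}-2\frac{h''}{h},\qquad
\Ric_2=-\frac{f''}{f}+(k-1)\frac{1-f'^2}{f^2}-2\frac{f'h'}{fh},\\
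\Ric_3=\frac{\kappa}{h^2}-\frac{h''}{h}-\frac{h'^2}{h^2}-k\frac{f'h'}{fh}.
\end{gather*}
Inserting $f$ and $h$ gives
\begin{equation}\label{Eq: Ricci}
\begin{aligned}
(1+\rho^2)^2\Ric_1&=3k/2-2q+\big(k/4-2q(q-1)\big)\rho^2,\\
(1+\rho^2)^2\Ric_2&\geq(k/4-q)(2+\rho^2),\\
(1+\rho^2)^2\Ric_3&=\kappa(1+\rho^2)^2/h^2-q(k+1)-q(k/2+2q-1)\rho^2.
\end{aligned}
\end{equation}
Since $\nabla^2\sigma^2\geq\mathfrak g_2$ on the fibre, the disc $\{\sigma<1\}$ is totally convex there, and its geodesic segments have length less than $3$. By \eqref{Eq: warped geodesics} the set $\{\sigma<1\}$ is totally convex in $\M$ as well.

\medskip\noindent\emph{Step 2: A bound on the speed of geodesic samplers.}
Let $\W\subseteq\{\sigma<1\}$ be bounded, open and totally convex, and let $(X_n)$ be a stationary geodesic sampler for the uniform distribution $\pi$ on $\W$. Fix $0<\rho_1<\rho_2$. Let $\psi$ be the function of $\rho$ that equals $1$ below $\rho_1$, equals $0$ above $\rho_2$ and is linear in between. Set
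\[
\tau:=\frac{3\max_{[\rho_1,\rho_2]}h^2}{(\rho_2-\rho_1)\inf_\W h}.
\]
Let $S$ be the $\mathfrak g$-length of the fibre component of the first direction $v$. Then $S^2$ has the $\mathrm{Beta}(1,d/2-1)$ distribution and is independent of $X_0$. In particular, $\mathbb P(S^2\leq s)\leq d\cdot s$.

The geodesic segment from $X_0$ to $X_1$ stays in $\W$. By \eqref{Eq: warped geodesics} its projection to the fibre has speed $h(X_0)S/h^2$, and this projection has length less than $3$. So the segment spends at most time $(\rho_2-\rho_1)\tau/S$ in $\{\rho_1\leq\rho\leq\rho_2\}$, which implies $|\psi(X_1)-\psi(X_0)|\leq\min\{1,\tau/S\}$. If $d\tau^2\leq b\leq1$, then
\[
\E\min\{1,\tau^2/S^2\}\leq\int_0^1\min\{1,b/s\}\dd s=b\log(e/b).
\]
The increment of $\psi$ vanishes unless $X_0$ or $X_1$ lies in $\{\rho<\rho_2\}$. Using reversibility, the spectral theorem and $1-\lambda^n\leq n(1-\lambda)$ for $\lambda\in[-1,1]$, we get
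\[
\E\big(\psi(X_n)-\psi(X_0)\big)^2\leq n\,\E\big(\psi(X_1)-\psi(X_0)\big)^2\leq2n\,\pi(\rho<\rho_2)\,b\log(e/b).
\]
The left hand side bounds the probability of going from $\{\rho\leq\rho_1\}$ to $\{\rho\geq\rho_2\}$ in $n$ steps. Hence $\pi_0:=\pi(\,\cdot\mid\rho\leq\rho_1)$ satisfies
\begin{equation}\label{Eq: slow}
\dtv(\pi_0K^n,\pi)\geq\pi(\rho\geq\rho_2)-2n\,\frac{\pi(\rho<\rho_2)}{\pi(\rho\leq\rho_1)}\,b\log\frac eb.
\end{equation}

\medskip\noindent\emph{Step 3: Proof of (i).}
Define $a>0$ by $8a(a+1)=k$, that is, $2a+1=\sqrt{(d-1)/2}$. For $d\geq7$ we have $\sqrt d/8\leq a\leq\sqrt{d/8}$ and $2a+1\leq k/2$. Choose $q=-a$ and $h_0=2^{a/2}$. Then all three expressions in \eqref{Eq: Ricci} are positive. Set
\[
\W:=\{\sigma<1,\ \varphi<1\},\qquad\varphi:=\frac{\rho^2}{R^2}+\frac{\sigma^2}{4d}.
\]
On $\{\sigma<1,\varphi\geq1\}$ we have $\rho\geq R/2$, hence $|h'/h|\leq2a/R$ and $h\leq(3/R)^a$. By \eqref{Eq: warped geodesics}, the second derivative of $\varphi$ along a unit speed geodesic is in this region at least
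\[
\frac{|\xi|^2-2ah^2|\zeta|^2}{R^2}+\frac{|\zeta|^2}{4d}-\frac{2a|\xi||\zeta|}{dR}
\geq\left(\frac{|\xi|}{R}-\frac{a|\zeta|}{d}\right)^2+\left(\frac1{8d}-\frac{2ah^2}{R^2}\right)|\zeta|^2.
\]
For $R\geq C$ this is positive. So along a geodesic segment with endpoints in $\W$ the function $\varphi$ cannot have a maximum of size at least one, and $\W$ is totally convex.

As $h\geq1$ on $\{\rho\leq1\}$, the set $\W$ contains the unit ball around the origin. Joining two points through a fibre over $\{\rho=1\}$ shows that its diameter is at most $2R+4$. Thus Assumption \ref{A: target} holds with $r=1$ and $D=4R$.

Under the uniform distribution on $\{\rho<R,\sigma<1\}$ the density of $\rho$ is proportional to $f^kh^2$, and
\[
1\leq k/2-2a\leq\rho\,(\log f^kh^2)'\leq k.
\]
Hence this density is at most $d/R$, and for $\lambda\in(0,1)$ the event $\{\rho\leq\lambda R\}$ has probability between $\lambda^d$ and $\lambda^2$. Taking $\lambda^2=1-1/(4d)$ shows that $\W$ has probability at least $1/2$. Let $\rho_1$ and $\rho_2$ be the $1/3$- and $2/3$-quantiles of $\rho$ under $\pi$. It follows that $\rho_1\geq R/3$ and $\rho_2-\rho_1\geq R/(6d)$. Consequently,
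\[
\tau\leq\frac{18d}{R}\cdot\frac{h(R/3)^2}{h(R)}\leq\frac{18d}{R}\Big(\frac{13}{R}\Big)^a,\qquad d\tau^2\leq\Big(\frac CR\Big)^{2+2a}=:b.
\]
Since $2+2a\geq\sqrt{d/2}+1/2$ and $\log(e/b)\leq C\sqrt{dR}$, we have $48\,b\log(e/b)\leq(C/R)^{\sqrt{d/2}}$ with a larger $C$. The right hand side of \eqref{Eq: slow} equals $1/3-4nb\log(e/b)$, which proves (i).

\medskip\noindent\emph{Step 4: Proof of (ii).}
For large $R$ choose $k=16$, $q=2$, $h_0=1/(13R)$ and $\W:=\{\rho<R,\sigma<1\}$. The first two expressions in \eqref{Eq: Ricci} are positive. On $\W$ the third is at least $\frac7{16}169R^2-34-22R^2>0$. As $h$ is increasing, $\rho^2$ is convex on $\M$ by \eqref{Eq: warped geodesics}, so $\W$ is totally convex. Its diameter is at most $D:=3R$. We have $h\geq R/208$ on $\{\rho\geq R/4\}$, so $\W$ contains a ball of radius $r:=R/208$ around a point with $\rho=R/2$ and $\sigma=0$.

Take $\rho_1=1$ and $\rho_2=2$, so that $\tau\leq6/R$. The density of $\rho$ under $\pi$ is proportional to $\rho^{16}(1+\rho^2)^{-2}$. Hence both $\pi(\rho\leq1)$ and $\pi(\rho<2)$ lie between $R^{-13}/C_1$ and $C_1R^{-13}$ for a universal $C_1$. By \eqref{Eq: slow} the distance to $\pi$ is at least $1/4$ for $n\leq R^2/(C\log R)$. For $R:=(H/C_1)^{1/13}$ the start is $H$-warm, and the claim follows from $2/13>1/7$.
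\end{proof}

\begin{corollary}
Let $n_{\mathrm{mix}}(d,R)$ be the least $n$ such that the geodesic slice sampler satisfies $\dtv(\pi_0K^n,\pi)<1/4$ for all $d$-dimensional instances of Assumption \ref{A: target} with $D/r\leq R$, all hyperparameters with $w\geq r$ and all $3$-warm $\pi_0$. For $d\geq7$ and $R\geq C$ we have
\[
(R/C)^{\sqrt{d/2}}\leq n_{\mathrm{mix}}(d,R)\leq(CR)^{2+5\sqrt d}.
\]
\end{corollary}
\begin{proof}
Combine Theorem \ref{Thm: upper} with part (i) of Theorem \ref{Thm: lower}.
\end{proof}

We comment on the role of the different ingredients of these bounds.

\begin{remark}[Hyperparameters]
The bound \eqref{Eq: tv bound} does not involve $m$, and it does not deteriorate when $w$ is large. The reason is that Lemma \ref{L: kernel} uses an invariance of the shrinkage procedure instead of a lower bound on its density. By Theorem \ref{Thm: lower} no tuning removes the exponent $\sqrt d$. We count iterations throughout and do not consider their cost.
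\end{remark}

\begin{remark}[Target distribution and state space]
Apart from $d$ and $D$, the geometry and the target enter \eqref{Eq: tv bound} only through $\delta_*$, and they do so polynomially. A small typical depth is therefore the only obstacle to rapid mixing from a warm start. The estimates \eqref{Eq: mean depth} and \eqref{Eq: depth tail} do not refer to a Markov chain. For $V=0$ they imply that half of the volume of $\W$ has distance at least $r(r/(CD))^{5\sqrt d/2}$ from the boundary. The constant $4$ in \eqref{Eq: Poincare} is optimal. Indeed, for $\W=\M$ compact and $V=0$ the depth is exponentially distributed, and one may take truncations of $\varphi(s)=e^{-\lambda s/2}$ with $\lambda\uparrow1$.
\end{remark}

\begin{remark}[Initial distribution]
By part (ii) of Theorem \ref{Thm: lower}, the constants of uniform ergodicity cannot be bounded in terms of $d$ and $D/r$. Thus the volume in \eqref{Eq: known rate} cannot be replaced by a function of the inner radius. Replacing $\pi_0$ in that example by $(1-1/H)\pi+\pi_0/H$ gives a $2$-warm start whose distance to $\pi$ is at least $1/(4H)$ for $n\leq H^{1/7}$. So a bound that is uniform over Assumption \ref{A: target} cannot decay faster than a power of $n$. We have not optimised the power $1/10$, and we do not address how a warm start is obtained.
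\end{remark}

\begin{example}[Hit-and-run algorithm]
Let $\pi$ be uniform on a totally convex set whose chords have bounded length. For $m=\infty$ and any $w$, the geodesic slice sampler draws a uniform point on a random chord, so it is the hit-and-run algorithm. The sets in Theorem \ref{Thm: lower} are of this kind. Indeed, by \eqref{Eq: warped geodesics} and the strict convexity of $\rho^2$ and $\sigma^2$ on the factors, every geodesic leaves the compact set $\overline\W$, and the exit times are bounded by compactness. Hence the worst case warm start mixing time of hit-and-run, which is $O(d^2D^2/r^2)$ in $\R^d$, is $(D/r)^{\Theta(\sqrt d)}$ under $\Ric\geq0$. We leave open the optimal constant in the exponent, and also whether the lower bound persists if any two points of $\W$ are required to be joined by a unique geodesic.
\end{example}

\section*{Appendix}
\appendix
Throughout the appendix, Assumption \ref{A: target} holds with $r=1$.

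\section{The heat flow and a Hardy inequality}\label{S: heat}
We first record the regularity of $\Omega$. Around a boundary point take a small ball in which minimizing geodesics are unique, and inside it a ball contained in $\Omega$. The geodesic cone over the second ball from any nearby point of $\Omega$ lies in $\Omega$. By this uniform cone property $\partial\Omega$ is locally a Lipschitz graph \cite[Section 1.2]{Gri85}. Moreover, $\overline\Omega\cap\{y\leq s\}$ is compact for every $s$. Thus restrictions of smooth compactly supported functions on $\N$ are dense in the Sobolev space $H^1(\Omega,\mu)$, and traces and Green's formula are available. The same holds for vector fields. We call a vector field in $H^1(\Omega,\mu)$ \emph{tangent} if its normal trace vanishes.

Write $\divm Z:=\mathrm{div}Z-d\cdot\langle Z,\partial_y\rangle$. Let $L$ be the self-adjoint operator of the form $\int|\nabla g|^2\dd\mu$ on $H^1(\Omega,\mu)$, and $P_t:=e^{tL}$. Inside $\Omega$ we have $L=\divm\nabla$, and $P_tg$ is smooth there for $t>0$. As $y$ has vanishing Hessian, Bochner's formula gives
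\begin{equation}\label{Eq: Gamma2}
\Gamma_2(g):=\tfrac12L|\nabla g|^2-\langle\nabla g,\nabla Lg\rangle\geq|\nabla^2g|^2\qquad\text{in }\Omega.
\end{equation}

We use the following published result. Consider a complete separable geodesic space with a fully supported probability measure $\mu$ of finite second moment. Suppose that the relative entropy is geodesically convex for $\mathcal W_2$ and that the Cheeger energy is quadratic. Then for all Sobolev functions $g$, all bounded probability densities $u$ and all $t>0$,
\begin{equation}\label{Eq: RCD}
|\nabla P_tg|\leq P_t|\nabla g|,\qquad\Ent(P_tu)\leq\frac{\mathcal W_2(u\mu,\mu)^2}{2t}.
\end{equation}
The second bound is the integrated evolution variational inequality of \cite{AGS14}, and the first is due to \cite{Sav14}. The hypotheses hold for $(\overline\Omega,\mu)$. Its Cheeger energy is $\frac12\int|\nabla g|^2\dd\mu$. Optimal transport between absolutely continuous measures on $\Omega$ follows minimizing geodesics, which stay in $\Omega$. Along them $\Ric\geq0$ and $y$ is affine, which gives the convexity of the entropy, see \cite{CMS01} and \cite[Chapter 17]{Vil09}.

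\begin{lemma}\label{L: Bochner}
\begin{enumerate}[label=(\roman*)]
\item If $g$ is in the domain of $L$, then $\|\nabla^2g\|\leq\|Lg\|$ and $\nabla g$ is tangent.
\item Let $u_0$ be a probability density such that $\log u_0$ is bounded and $\Lambda$-Lipschitz. Set $u_t:=P_tu_0$ and $G(t):=2\int u_t|\nabla^2\log u_t|^2\dd\mu$. For $t>0$ the field $\nabla\log u_t$ is tangent and bounded by $\Lambda$. Moreover,
\begin{equation}\label{Eq: dissipation}
\int_0^\infty G(t)\dd t\leq\Lambda^2,\qquad\int_s^\infty(t-s)G(t)\dd t\leq\Ent(u_s),\quad s\geq0.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty(\Omega)$ with $0\leq\chi\leq1$. The functions $(P_s\chi-\chi)/s$ are uniformly bounded and converge to $L\chi$ in $L^2(\mu)$. Hence, for every $Q\in L^1(\mu)$ that is smooth in $\Omega$,
\begin{equation}\label{Eq: local generator}
\lim_{s\downarrow0}\frac1s\int\chi\,(P_sQ-Q)\dd\mu=\int\chi\,LQ\dd\mu.
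\end{equation}

(i) Since $P_\epsilon g\to g$ in the graph norm, it suffices to prove the inequality for $g$ in the range of some $P_\epsilon$. By \eqref{Eq: RCD} we have $P_s|\nabla g|^2\geq|\nabla P_sg|^2$, and therefore
\[
\|\nabla g\|^2-\|\nabla P_sg\|^2\geq\int\chi\,\big(P_s|\nabla g|^2-|\nabla P_sg|^2\big)\dd\mu.
\]
Divide by $2s$ and let $s\to0$. By \eqref{Eq: local generator} we obtain $\|Lg\|^2\geq\int\chi\,\Gamma_2(g)\dd\mu$. Now use \eqref{Eq: Gamma2} and let $\chi\uparrow1$. For general $g$ in the domain of $L$ it follows that $\nabla g\in H^1(\Omega,\mu)$. Moreover, $\int(\langle\nabla g,\nabla\varphi\rangle+\varphi Lg)\dd\mu=0$ for all $\varphi\in C_c^\infty(\N)$, so the normal trace vanishes by Green's formula.

(ii) The densities $u_t$ are uniformly bounded above and below, and $|\nabla u_t|\leq P_t|\nabla u_0|\leq\Lambda u_t$. Together with (i) this shows that $\nabla u_t/u_t$ is tangent. Put $Q_t:=|\nabla u_t|^2/u_t$ and $I(t):=\int Q_t\dd\mu\leq\Lambda^2$. By \eqref{Eq: RCD} and the Cauchy--Schwarz inequality, $Q_{t+s}\leq P_sQ_t$. So $I$ is non-increasing and
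\[
I(t)-I(t+s)\geq\int\chi\,(P_sQ_t-Q_{t+s})\dd\mu.
\]
Inside $\Omega$ we have the standard identity $(L-\partial_t)Q_t=2u_t\Gamma_2(\log u_t)$. Arguing as in (i), we get $G\leq-I'$ almost everywhere, hence $\int_t^\infty G\leq I(t)$. This gives the first bound in \eqref{Eq: dissipation}. The second follows by integrating over $t\geq s$, because $\frac{\mathrm d}{\mathrm dt}\Ent(u_t)=-I(t)$.
\end{proof}

The next lemma is the classical superharmonicity of the distance to a convex boundary, with the weight included.

\begin{lemma}\label{L: superharmonic}
For every Lipschitz function $\varphi\geq0$ with compact support in $\Omega$ we have $\int\langle\nabla\delta,\nabla\varphi\rangle\dd\mu\geq0$.
\end{lemma}
\begin{proof}
Let $z_1\in\Omega$ and $\ell:=\delta(z_1)$. Let $c:[0,\ell]\to\N$ be a minimizing geodesic from a nearest boundary point $z_0$ to $z_1$. We claim that $\Exp_{z_0}(\xi)\notin\Omega$ for all small $\xi\perp c'(0)$. Otherwise $\Exp_{z_0}(\xi')\in\Omega$ for some small $\xi'$ with $\langle\xi',c'(0)\rangle<0$. For small $s>0$ the point $\Exp_{z_0}(-s\xi')$ lies in $B_\ell(z_1)\subseteq\Omega$, and convexity gives the contradiction $z_0\in\Omega$.

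Write a small vector in $T_{z_1}\N$ as $\xi+\alpha c'(\ell)$ with $\xi\perp c'(\ell)$, and extend $\xi$ in parallel along $c$. The curve $s\mapsto\Exp_{c(s)}(\xi+\alpha sc'(s)/\ell)$ joins a point outside $\Omega$ to $\Exp_{z_1}(\xi+\alpha c'(\ell))$. Its length is a smooth function of the endpoint that touches $\delta$ from above at $z_1$. By the second variation formula the Laplacian of this function at $z_1$ equals $-\int_0^\ell\Ric(c',c')\dd s\leq0$. So $\Delta\delta\leq0$ in the barrier sense, and therefore in the sense of distributions, see \cite{Wu79}. Finally $\partial_y\delta\geq0$, as upward translations map $\Omega$ into itself. Hence $\divm\nabla\delta\leq0$.
\end{proof}

\begin{lemma}\label{L: Hardy}
Let $\omega\geq0$ be a bounded Lipschitz function on $\Omega$ with $\langle\nabla\omega,\nabla\delta\rangle\leq0$ almost everywhere. Then every tangent vector field $Z$ satisfies
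\[
\int\omega\,\frac{\langle Z,\nabla\delta\rangle^2}{\delta^2}\dd\mu\leq4\int\omega\,|\nabla Z|^2\dd\mu.
\]
\end{lemma}
\begin{proof}
By a cutoff in $y$ and Fatou's lemma we may assume that $Z$ vanishes for large $y$. All test functions and fields below are supported in one fixed compact subset of $\N$. The constants $c$ and $c_\epsilon$ may depend on this set, on $\Omega$ and on $\omega$.

Let $\varphi\geq0$ be Lipschitz on $\overline\Omega$. Apply Lemma \ref{L: superharmonic} to $\varphi\min\{(\delta/s-1)_+,1\}$ and let $s\to0$. Since the boundary is Lipschitz, we get
\begin{equation}\label{Eq: with boundary}
\int\langle\nabla\delta,\nabla\varphi\rangle\dd\mu\geq-\limsup_{s\downarrow0}\frac1s\int_{\{\delta\leq2s\}}\varphi\dd\mu\geq-c\int_{\partial\Omega}\varphi .
\end{equation}

Suppose first that $Z$ is a smooth field on $\N$, not necessarily tangent, and let $\Phi_s$ be its flow. For $s>0$ put
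\[
\psi_s:=\frac{(\delta\circ\Phi_s-\delta)_+}{s}.
\]
This function is Lipschitz and bounded by $\sup|Z|$. As $\delta$ is $1$-Lipschitz on $\N$, we have $|\nabla(\delta\circ\Phi_s)|\leq1+s|\nabla Z|+O(s^2)$. Because $|\nabla\delta|=1$ almost everywhere in $\Omega$, this gives the one-sided bound
\[
\langle\nabla\psi_s,\nabla\delta\rangle\leq|\nabla Z|+O(s).
\]
For $\epsilon>0$ we insert $\varphi=\omega\psi_s^2/(\delta+\epsilon)$ into \eqref{Eq: with boundary} and use the assumption on $\omega$. This yields
\[
\int\frac{\omega\,\psi_s^2}{(\delta+\epsilon)^2}\dd\mu\leq2\int\frac{\omega\,\psi_s}{\delta+\epsilon}\big(|\nabla Z|+O(s)\big)\dd\mu+c_\epsilon\int_{\partial\Omega}\psi_s^2.
\]
For $s\to0$ we have $\psi_s\to\langle Z,\nabla\delta\rangle_+$ almost everywhere in $\Omega$. At almost every boundary point there is a tangent hyperplane with unit normal $\mathbf n$, and there $\limsup\psi_s\leq|\langle Z,\mathbf n\rangle|$. Passing to the limit and adding the same inequality for $-Z$, we obtain
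\[
\int\omega\,\frac{\langle Z,\nabla\delta\rangle^2}{(\delta+\epsilon)^2}\dd\mu\leq2\int\omega\,\frac{|\langle Z,\nabla\delta\rangle|}{\delta+\epsilon}\,|\nabla Z|\dd\mu+2c_\epsilon\int_{\partial\Omega}\langle Z,\mathbf n\rangle^2.
\]
All three terms are continuous in the $H^1$-norm of $Z$. So the inequality extends to the given tangent field, for which the last term vanishes. Apply the Cauchy--Schwarz inequality and let $\epsilon\to0$.
\end{proof}

\section{An inequality for stepping-out and shrinkage}
The following lemma is the only place where the transition mechanism of the geodesic slice sampler enters the upper bound.

\begin{lemma}\label{L: kernel}
Let $f:\W\to\R$ be bounded and measurable. Let $Z$ be a vector field in $H^1(\Omega,\mu)$ that vanishes on $\{\delta<\eta\}$ for some $\eta>0$. Then
\[
\left|\int Kf\ \divm Z\dd\mu\right|\leq C\sqrt d\,\big(\|f\|^2-\|Kf\|^2\big)^{1/2}\left(\|\nabla Z\|+\frac{\|Z\|}{w}\right).
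\]
\end{lemma}
\begin{proof}
By approximation we may assume that $Z$ is smooth with compact support in $\Omega$. Consider one transition from $x\sim\pi$ to $X_1$. The variables $(x,v,y,\upsilon)$ of its first step take values in the open set
\[
\mathsf O:=\{(x,v,y,\upsilon)\in U\M\times\R\times\R\mid(x,y)\in\Omega,\ 0<\upsilon<w\}.
\]
Their law is the normalised restriction to $\mathsf O$ of the product of the Liouville measure, $e^{-dy}\dd y$ and $\mathrm d\upsilon$. This product measure is preserved by the flow
\[
\Sigma_\theta(x,v,y,\upsilon):=\big(\gamma_{(x,v)}(\theta),\gamma_{(x,v)}'(\theta),y,\upsilon+\theta\big).
\]

Let $\hat f(x,v,y,\upsilon)$ be the expectation of $f(X_1)$ given the first step. We claim that $\hat f$ is constant on every orbit segment of $\Sigma$ that lies in $\mathsf O$. Two points of such a segment define the same geodesic, the same level and the same initial interval on the geodesic. So for equal $J$ the stepping-out procedure returns the same interval. The shrinkage procedure uses the current point only to select a piece after a rejection. Rejected proposals lie outside the slice, so they never fall between the two current points, and the same piece is selected for both. Thus $X_1$ has the same law in both cases, which proves the claim.

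We have $\E[\hat f\mid x]=Kf(x)$, and $\E\hat f^2\leq\E f(X_1)^2=\|f\|^2$ by the invariance of $\pi$. Therefore
\begin{equation}\label{Eq: defect}
\E\big(\hat f-Kf(x)\big)^2\leq\|f\|^2-\|Kf\|^2.
\end{equation}
Fix once and for all a function $b\in C_c^\infty((0,1))$ with integral one. Regarding $v$ as a horizontal vector in $\N$, set $\Psi:=b(\upsilon/w)\langle Z(x,y),v\rangle$. This function has compact support in $\mathsf O$. By the claim and the invariance of the measure, $\E[\hat f\cdot\Psi\circ\Sigma_\theta]=\E[\hat f\,\Psi]$ for small $|\theta|$. Differentiating at $\theta=0$ gives $\E[\hat f\,\dot\Psi]=0$, where
\[
\dot\Psi=b(\upsilon/w)\langle\nabla_vZ,v\rangle+w^{-1}b'(\upsilon/w)\langle Z,v\rangle.
\]
The average of $\dot\Psi$ over $v$ and $\upsilon$ is $1/d$ times the horizontal trace of $\nabla Z$. This trace differs from $\divm Z$ by $e^{dy}\partial_y(e^{-dy}\langle Z,\partial_y\rangle)$, which integrates to zero against functions of $x$. Hence
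\[
\int Kf\ \divm Z\dd\mu=d\cdot\E\big[Kf(x)\,\dot\Psi\big]=d\cdot\E\big[(Kf(x)-\hat f)\,\dot\Psi\big].
\]
Averaging over $v$ also gives $\E\dot\Psi^2\leq Cd^{-1}(\|\nabla Z\|^2+w^{-2}\|Z\|^2)$. The lemma now follows from the Cauchy--Schwarz inequality and \eqref{Eq: defect}.
\end{proof}

\begin{thebibliography}{DGHR23}

\bibitem[AGS14]{AGS14} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Metric measure spaces with Riemannian Ricci curvature bounded from below}, Duke Math. J. 163 (2014).

\bibitem[AS94]{AS94} S. Aida and D. Stroock, \emph{Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities}, Math. Res. Lett. 1 (1994).

\bibitem[BFT04]{BFT04} G. Barbatis, S. Filippas and A. Tertikas, \emph{A unified approach to improved $L^p$ Hardy inequalities with best constants}, Trans. Amer. Math. Soc. 356 (2004).

\bibitem[CMS01]{CMS01} D. Cordero-Erausquin, R. J. McCann and M. Schmuckenschl\"ager, \emph{A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb}, Invent. Math. 146 (2001).

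\bibitem[CN12]{CN12} T. H. Colding and A. Naber, \emph{Sharp H\"older continuity of tangent cones for spaces with a lower Ricci curvature bound and applications}, Ann. of Math. 176 (2012).

\bibitem[DGHR23]{DGHR} A. Durmus, S. Gruffaz, M. Hasenpflug and D. Rudolf, \emph{Geodesic slice sampling on Riemannian manifolds}, arXiv:2312.00417.

\bibitem[EL24]{EL24} A. Eberle and F. L\"orler, \emph{Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary}, arXiv:2412.16710.

\bibitem[Gri85]{Gri85} P. Grisvard, \emph{Elliptic problems in nonsmooth domains}, Pitman, 1985.

\bibitem[GS19]{GS19} N. Goyal and A. Shetty, \emph{Sampling and optimization on convex sets in Riemannian manifolds of non-negative curvature}, Conference on Learning Theory, 2019, arXiv:1907.10531.

\bibitem[Has25]{Has25} M. Hasenpflug, \emph{Uniform ergodicity of geodesic slice sampling}, arXiv:2510.06748.

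\bibitem[Jia26]{Jia26} M. Jiang, \emph{Mixing of geodesic walk Metropolis on Riemannian manifolds}, arXiv:2612.42045.

\bibitem[KV26]{KV26} Y. Kook and S. S. Vempala, \emph{Spectral gaps of hit-and-run and coordinate hit-and-run}, arXiv:2608.16878.

\bibitem[Lov99]{Lov99} L. Lov\'asz, \emph{Hit-and-run mixes fast}, Math. Program. 86 (1999).

\bibitem[LV06]{LV06} L. Lov\'asz and S. Vempala, \emph{Hit-and-run from a corner}, SIAM J. Comput. 35 (2006).

\bibitem[LV07]{LV07} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms 30 (2007).

\bibitem[MS18]{MS18} O. Mangoubi and A. Smith, \emph{Rapid mixing of geodesic walks on manifolds with positive curvature}, Ann. Appl. Probab. 28 (2018).

\bibitem[Nab80]{Nab80} P. Nabonnand, \emph{Sur les vari\'et\'es riemanniennes compl\`etes \`a courbure de Ricci positive}, C. R. Acad. Sci. Paris 291 (1980).

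\bibitem[Nea03]{Nea03} R. M. Neal, \emph{Slice sampling}, Ann. Statist. 31 (2003).

\bibitem[ONe83]{ONe83} B. O'Neill, \emph{Semi-Riemannian geometry}, Academic Press, 1983.

\bibitem[PW22]{PW22} J. Pan and G. Wei, \emph{Examples of Ricci limit spaces with non-integer Hausdorff dimension}, Geom. Funct. Anal. 32 (2022).

\bibitem[Sak96]{Sak96} T. Sakai, \emph{Riemannian geometry}, American Mathematical Society, 1996.

\bibitem[Sav14]{Sav14} G. Savar\'e, \emph{Self-improvement of the Bakry--\'Emery condition and Wasserstein contraction of the heat flow in $\mathrm{RCD}(K,\infty)$ metric measure spaces}, Discrete Contin. Dyn. Syst. 34 (2014).

\bibitem[Vil09]{Vil09} C. Villani, \emph{Optimal transport: old and new}, Springer, 2009.

\bibitem[Wei88]{Wei88} G. Wei, \emph{Examples of complete manifolds of positive Ricci curvature with nilpotent isometry groups}, Bull. Amer. Math. Soc. 19 (1988).

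\bibitem[Wu79]{Wu79} H. Wu, \emph{An elementary method in the study of nonnegative curvature}, Acta Math. 142 (1979).

\end{thebibliography}
\end{document}
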